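# When Perfectly Trained Sigma-Pi Neural Networks Converge: A Critical Exponent from the Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Lenze's hyperbolic cardinal operators turn the samples of a function of $n$ variables on a regular grid into a sigma-pi network that reproduces every sample. We ask in which norms these networks converge, for every continuous function, as the grid is refined. For Lenze's quadratic spline sigmoid, convergence in $L^p$, $p<\infty$, holds if and only if $p(n-4)\le 2(n-1)$, and uniform convergence holds if and only if $n\le2$. If the lowest derivative of the sigmoid that jumps away from the origin has order $m$, $1\le m<n-2$, the critical exponent is $2(n-1)/(n-2-m)$. The reason is that, between the training points, the network acts like the solution operator of a wave equation. For a perceptron with nonzero threshold ($m=0$), the same formula is equivalent to the local smoothing conjecture for that equation.*

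**Keywords**—Sigma-pi neural networks, Hyperbolic cardinal interpolation, Mean convergence, B-splines, Local smoothing.

## 1. INTRODUCTION

Lenze (1994) gave a one-shot learning scheme by which a network of hyperbolic sigma-pi units reproduces arbitrary data on a regular grid. Error estimates and complexity bounds for operators of this family are known (cf. Lenze, 1992, 1993, 1996), and the density problem for such units is solved (cf. Pinkus, 1996). To our knowledge, it has not been asked for which $p$ the interpolating networks, with the sigmoid held fixed, converge in $L^p$ for *every* continuous function. For polynomials this is the classical problem of mean convergence (cf. Erdős & Turán, 1937), and related $\ell^p\to L^p$ bounds have been studied for cardinal splines (cf. Höllig, Marsden, & Riemenschneider, 1989). For network operators with positive kernels (cf. Anastassiou, 2011) no restriction on $p$ arises.

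We show that for Lenze's networks there is a critical exponent, and that it is determined by local smoothing (cf. Sogge, 1991) for the dispersion relation $(\xi_1\cdots\xi_{n-1})^{1/(n-1)}$. The new step is a reduction, in both directions, of one problem to the other. Known local smoothing theorems then give the exponent for every continuous spline sigmoid in every dimension. The endpoint, for Lenze's sigmoid and all smoother ones, is reached by adapting a method of Heo, Nazarov, and Seeger (2011).

## 2. NOTATION AND RESULTS

Let $P(z)$ be the product of the coordinates of a vector $z$ of any length, and let $\mathbf e=(1,\dots,1)$. Vectors are multiplied and divided componentwise, and $\mathbb R_+=(0,\infty)$. Constants implied by $\lesssim$ and $\asymp$ do not depend on the grid, the data, or the scale parameters.

Fix a box $[0,b]\subset\mathbb R^n$. For $J\in\mathbb N^n$ put $h=b/J$. Given $f\in C[0,b]$, let $c_j=f(hj)$ for $0\le j\le J$ and $c_j=0$ for all other $j\in\mathbb Z^n$. With $\Delta$ denoting the forward difference taken once in each direction, Lenze's network is

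$$\Omega^{(h)}f(x)=(-1)^n2^{1-n}\sum_j\sigma\big(P(j+\mathbf e/2-x/h)\big)\,\Delta c_j. \tag{1}$$

By Theorem 1 of Lenze (1994), it interpolates $f$ on the grid provided that

$$\sigma(t)=0\quad(t\le-2^{-n}),\qquad \sigma(t)=1\quad(t\ge2^{-n}). \tag{2}$$

DEFINITION 1. *Throughout, $\sigma$ satisfies (2) and is piecewise $C^\infty$ with finitely many knots, each piece being smooth up to its endpoints. Its order $m$ is the least integer such that $\sigma^{(m)}$ jumps at a knot other than $0$. If there is none, $m=\infty$.*

*The networks converge in $L^p$ if $\Omega^{(h)}f\to f$ in $L^p[0,b]$ as $h\to0$, for every $f\in C[0,b]$. They diverge in $L^p$ if along every sequence of grids with $h\to0$ the norms $\|\Omega^{(h)}f\|_p$ are unbounded for some $f\in C[0,b]$. For $p=\infty$ the supremum norm is meant.*

Let $\delta$ denote the central difference of step one, taken once in each variable of the function it acts on. Write $(K\star c)(y)=\sum_jc_jK(y-j)$, and let $\|K\|_{(p)}$ be the $\ell^p\to L^p$ norm of this map on finitely supported sequences. Put

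$$g_0=\sigma-\tfrac12(1+\operatorname{sgn}),\qquad g(t)=(-1)^n2^{1-n}g_0((-1)^nt),\qquad U=g\circ P\ \text{ on }\mathbb R^n.$$

Since $\operatorname{sgn}P$ is a tensor product, summation by parts gives

$$\Omega^{(h)}f(hy)-N^{(h)}f(hy)=\sum_jU(y-j-\mathbf e/2)\Delta c_j=(\delta U\star c)(y), \tag{3}$$

where $N^{(h)}f(x)$ is the mean of $f$ over the grid points nearest to $x$. By (2), $U(z)=0$ unless $|z_k|<1/2$ for some $k$.

Except in Lemma 1(a) and Theorem 3 we assume $n\ge3$, and we set

$$d=n-1,\qquad \nu=(d-1)/2 .$$

For $x\in\mathbb R^d$ put $U_\varepsilon(x)=g(\varepsilon P(x))$. We will need the slices

$$K_\varepsilon(x):=\delta U(x,\varepsilon-\tfrac12)=\delta U_\varepsilon(x)-\delta U_{\varepsilon-1}(x),\qquad|\varepsilon|<\tfrac12 . \tag{4}$$

The last term vanishes when all $x_k\ge2$.

LEMMA 1. *(a) If $1\le p\le\infty$ and $\|\delta U\|_{(p)}<\infty$, the networks converge in $L^p$.*

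*(b) If $2\le p<\infty$ and the networks do not diverge in $L^p$, then*

$$\int_{-1/2}^{1/2}\|K_\varepsilon\|_2^p\,d\varepsilon<\infty, \tag{5}$$

*and for every $c$ supported in a cube of side $L\ge2$,*

$$\|\delta U\star c\|_p\lesssim(\log L)^2\|c\|_p . \tag{6}$$

*Proof.* (a) By (3), the operators $\Omega^{(h)}\colon C\to L^p$ are uniformly bounded, so we may take $f$ smooth. Then $|\Delta c_j|\le C_f\prod h_k$, the product running over those $k$ with $0\le j_k<J_k$. In a nonzero term of the middle sum in (3) we have $j_k<y_k<j_k+1$ for some $k$. For $y\in[0,J]$ this fixes $j_k$ in $[0,J_k)$. Hence the sum is $O\big(\sum_kh_k\prod_{l\ne k}(2+b_l)\big)$, which tends to zero.

(b) The uniform boundedness principle gives, along some sequence of grids,

$$\int_{[0,J]}|\delta U\star c|^p\lesssim P(J)\|c\|_\infty^p\qquad(\operatorname{supp}c\subset[0,J]). \tag{7}$$

For independent random signs, $\mathbb E|\sum\pm a_v|^p\ge(\sum|a_v|^2)^{p/2}\ge\sum|a_v|^p$. Taking $c_j=\pm1$ and letting $J\to\infty$, we find that $(\sum_j|\delta U(y-j)|^2)^{p/2}$ is integrable over $[0,1]^n$. Keep only the terms with $j_n=1$ and apply Jensen's inequality in the first $d$ variables. This gives (5).

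For (6) we use random translations (cf. Stein, 1961). We may take $L$ to be an integer. Suppose first that $|c|\le1_E$ with $E\subset\{0,\dots,L-1\}^n$. Choose $\lceil L^n/\#E\rceil$ cosets of $L\mathbb Z^n$ independently at random, and let $V$ be their union, counted with multiplicity. A given lattice point lies in $k$ or more of the sets $E+v$, $v\in V$, with probability at most $2^k/k!$. By periodicity, for some choice every point lies in only $O(\log L)$ of these sets.

Fix $T\ge L$ and apply (7) to $\sum\pm c(\cdot-v)$, summed over those $v\in V$ with $v+[-T,T]^n\subset[0,J]$. There are at least $(1-o(1))P(J)/\#E$ such $v$. Averaging over the signs gives

$$\int_{[-T,T]^n}|\delta U\star c|^p\lesssim(\log L)^p\,\#E,$$

and we let $T\to\infty$. A general $c$ splits into $O(\log L)$ parts, on each of which $|c|$ is constant up to a factor two, and a remainder bounded by $L^{-n}\|c\|_\infty$. This proves (6). ■

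We now introduce the wave equation. On $\mathbb R_+^d$ let

$$\rho(\xi)=d\,P(\xi)^{1/d}=\min\{w\cdot\xi:\ w\in\mathbb R^d_+,\ P(w)=1\}.$$

This function is homogeneous of degree one, and its Hessian has rank $d-1$. By stationary phase (cf. Hörmander, 1990, Section 7.7),

$$\Big|\int e^{i(x\cdot\xi-r\rho(\xi))}\varphi(\xi)\,d\xi\Big|\lesssim(1+|x|+|r|)^{-\nu}, \tag{8}$$

uniformly for $\varphi$ in bounded subsets of $C_c^\infty(\mathbb R^d_+)$. We write $\varphi(D)$ for the Fourier multiplier with symbol $\varphi$.

DEFINITION 2. *For $2\le p<\infty$, the local smoothing exponent $s(p)$ is the infimum of all $s\ge0$ such that, for each $\varphi\in C_c^\infty(\mathbb R_+^d)$,*

$$\Big(\frac1T\int_0^T\|e^{-ir\rho(D)}\varphi(D)F\|_p^p\,dr\Big)^{1/p}\lesssim T^s\|F\|_p\qquad(T\ge1). \tag{9}$$

*We put $\kappa(p)=\nu-d/p+s(p)$.*

We have $s(2)=0$, and $s$ is convex in $1/p$ by interpolation. Also

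$$s(p)\ge\nu-d/p. \tag{10}$$

This is the standard focusing example. If $\widehat F=e^{iT\rho}\varphi$ with $0\ne\varphi\ge0$, the left side of (9) is $\gtrsim T^{-1/p}$, while $\|F\|_p\lesssim T^{-\nu(1-2/p)}$ by (8) and Plancherel's theorem.

The one deep result that we quote is

$$s(p)=\nu-d/p\qquad\text{if }\ p\ge\frac{2(d+1)}{d-1},\quad\text{or if }\ d=2,\ p\ge4. \tag{11}$$

The first case follows from the decoupling theorem of Bourgain and Demeter (2015). It is contained in Theorem 1.2 of Beltran, Hickman, and Sogge (2020), applied to the phase $x\cdot\xi-r\rho(\xi)$, whose cinematic curvature condition is the rank condition above. The second case is the theorem of Guth, Wang, and Zhang (2020), as extended to such phases by Gao, Liu, Miao, and Xi (2023). These theorems are stated locally in $x$. They give (9) after rescaling, because the kernel decays rapidly for $|x|\gg T$.

The *local smoothing conjecture for $\rho$* asserts that $s(2d/(d-1))=0$.

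The singular part of $U$ will be assembled from the following kernels.

DEFINITION 3. *Let $\chi\in C_c^\infty(\mathbb R^n_+)$, and let $\psi$ be the derivative of order $3n$ of a function in $C_c^\infty(-\frac12,\frac12)$, both real. The associated shell family is*

$$A_{\lambda,t}(x)=\chi(x/\lambda,t)\,\psi\big(\lambda(tP(x/\lambda)-1)\big),\qquad x\in\mathbb R^d,\quad\lambda=2,4,8,\dots$$

Here $t$ may be restricted to a compact subset of $\mathbb R_+$, so the radius $r:=\lambda t^{-1/d}$ satisfies $r\asymp\lambda$. The function $A_{\lambda,t}$ is bounded and supported within distance $O(1)$ of $r\Sigma$, where $\Sigma$ is a fixed compact piece of $\{P=1\}$. In particular $\|A_{\lambda,t}\|_1\lesssim\lambda^{d-1}$.

LEMMA 2. *Every shell family satisfies $|\widehat A_{\lambda,t}|\lesssim\lambda^\nu$ and*

$$\Big|\int A_{\lambda,t}(y-x)A_{\lambda',t'}(y'-x)\,dx\Big|\lesssim\frac{(\lambda\lambda')^\nu}{(1+|y-y'|+|r-r'|)^{\nu}}. \tag{12}$$

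*Moreover, for $2\le p<\infty$ and $\eta>0$,*

$$\Big(\int\|A_{\lambda,t}*F\|_p^p\,dt\Big)^{1/p}\lesssim\lambda^{\nu+s(p)+\eta}\|F\|_p . \tag{13}$$

*Proof.* Disintegrate $\chi(w,t)\,dw=\int\omega_{t,v}\,dv$, where $\omega_{t,v}$ is a smooth measure on the surface $tP(w)=v$. Then

$$\widehat A_{\lambda,t}(\xi)=\lambda^{d-1}\int\psi(u)\,\widehat\omega_{t,1+u/\lambda}(\lambda\xi)\,du .$$

These surfaces have nonvanishing curvature, so stationary phase gives

$$\widehat\omega_{t,v}(\zeta)=\sum_\pm e^{\mp i(v/t)^{1/d}\rho(\pm\zeta)}a_\pm(t,v,\pm\zeta)+a_0(t,v,\zeta).$$

The $a_\pm$ are symbols of order $-\nu$, supported where $|\zeta|\ge1$ and $\zeta/|\zeta|$ lies in a compact subset of $\mathbb R^d_+$, and $a_0$ is a Schwartz function. All of them depend smoothly on $t$ and $v$.

Let $Z$ be the part of $A_{\lambda,t}$ that comes from $a_0$. Moving the $3n$ derivatives off $\psi$ gains a factor $\lambda^{-3n}$, so $\|Z\|_1+\|Z\|_\infty\lesssim1$.

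In the other two parts, factor out $e^{\mp ir\rho(\pm\xi)}$. The remaining phase is $\mp\rho(\pm\xi)$ times $r((1+u/\lambda)^{1/d}-1)$. This function of $u$ is bounded with all its derivatives, and its first derivative is $\asymp1$. For $|\xi|\ge1$, integration by parts in $u$ therefore gives rapid decay. For $1/\lambda\le|\xi|\le1$, each derivative moved off $\psi$ gains a factor $O(|\xi|)$. A dyadic partition in $|\xi|$ now yields

$$\widehat A_{\lambda,t}(\xi)-\widehat Z(\xi)=\lambda^\nu\sum_\pm\sum_{\mu\gtrsim1/\lambda}\min(\mu,1/\mu)^n\,e^{\mp ir\rho(\pm\xi)}\varphi_{\pm,\mu}(\pm\xi/\mu). \tag{14}$$

Here $\mu$ runs over powers of two. The $\varphi_{\pm,\mu}$ depend on $\lambda$ and $t$, but stay in a bounded subset of $C_c^\infty(\mathbb R_+^d)$. The bound on $\widehat A_{\lambda,t}$ follows.

For (12), use Plancherel's theorem on the main parts. Only terms with the same sign and $\mu\asymp\mu'$ interact. After rescaling, (8) bounds them by a summable multiple of the right side of (12). The terms involving $Z$ contribute $O(1)$. This suffices, because the integral vanishes unless $|y-y'|\lesssim\max(\lambda,\lambda')$, and then the right side of (12) is $\gtrsim1$.

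For (13), choose $\varphi$ equal to one on the supports of all $\varphi_{\pm,\mu}$. The multipliers $\varphi_{\pm,\mu}$ are uniformly bounded on $L^p$, and $dt\asymp dr/\lambda$. So (9), rescaled and with $T\asymp\lambda\mu$, applies to each term of (14); the minus sign is handled by complex conjugation. The sum over $\mu$ converges because $s(p)\le\nu<n$, by (11) and convexity. ■

At the critical exponent we must remove $\eta$ from (13) and sum over all $\lambda$. The proof of the next lemma is the density decomposition of Heo, Nazarov, and Seeger (2011), carried over from spheres to our shells (cf. also Lee & Seeger, 2013).

LEMMA 3. *If $d\ge4$ and $2(d-1)/(d-3)<p<\infty$, every shell family satisfies*

$$\sum_\lambda\lambda^d\int\|\lambda^{1-d}A_{\lambda,t}*F\|_p^p\,dt\lesssim\|F\|_p^p .$$

*Proof.* Use $r$ as the parameter in place of $t$, so that $\lambda^d\,dt\asymp\lambda^{d-1}dr$. For $z=(y,r)$ write $A_\lambda^z=A_{\lambda,t}(y-\cdot)$. By duality and interpolation of restricted type estimates, it suffices to show that

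$$H=\sum_\lambda\int_{E_\lambda}A^z_\lambda\,dz\quad\text{satisfies}\quad\|H\|_q^q\lesssim W:=\sum_\lambda\lambda^{d-1}|E_\lambda|$$

whenever $1>1/q>1/2+1/(d-1)$. Here the $E_\lambda\subset\{r\asymp\lambda\}$ are finitely many bounded measurable sets.

Define the density of $z\in E_\lambda$ as the maximum of $|E_\lambda\cap B|/\ell(B)$ over the dyadic cubes $B\ni z$ of side $\ell(B)\in[1,\lambda]$. For $u=2,4,\dots$ let $E_\lambda^u$ be the set of points with density in $[u,2u)$, and let $E^1_\lambda$ be the rest. Split $H=\sum_uH_u$ accordingly. Then

$$|E^u_\lambda\cap B|\lesssim u\,\ell(B)\quad\text{for all cubes with }1\le\ell(B)\lesssim\lambda. \tag{15}$$

For $u\ge2$, the set $E_\lambda^u$ is covered by the maximal dyadic cubes of side in $[1,\lambda]$ with $|E_\lambda\cap B|\ge u\ell(B)$. Their sides add up to at most $|E_\lambda|/u$. The supports of the $A_\lambda^z$, $z\in B$, lie in a set of measure $O(\lambda^{d-1}\ell(B))$. Hence

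$$|\operatorname{supp}H_u|\lesssim W/u\qquad(u\ge2). \tag{16}$$

We claim that for all $u\ge 1$,

$$\|H_u\|_2^2\lesssim GW,\qquad G:=u^{1/\nu}. \tag{17}$$

Split $H_u=\sum_{k\ge0}H_{u,k}$ according to $kG\le r<(k+1)G$. Each $r$ occurs for only $O(1)$ values of $\lambda$. The Cauchy–Schwarz inequality in $(\lambda,r)$ and the bound $|\widehat A_{\lambda,t}|\lesssim\lambda^\nu$ thus give $\sum_k\|H_{u,k}\|_2^2\lesssim GW$. This disposes of $H_{u,0}$ and of the scalar products between equal or adjacent pieces.

It remains to integrate $|\langle A^z_\lambda,A^{z'}_{\lambda'}\rangle|$ over pairs with $r,r',|r-r'|\ge G$. By symmetry let $\lambda'\le\lambda$. Fix $\lambda$ and $z$, and let $C_0$ be a large constant.

If $\lambda'\ge\lambda/C_0$, only $G\le|z-z'|\lesssim\lambda$ matters. Summing over dyadic distances $\ell$ and using (12) and (15), we get

$$\lambda^{d-1}\sum_{\ell\gtrsim G}u\,\ell^{1-\nu}\lesssim\lambda^{d-1}uG^{1-\nu}=\lambda^{d-1}G,$$

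since $\nu>1$.

If $\lambda'<\lambda/C_0$, then $|r-r'|\asymp\lambda$, so the scalar product is $O(\lambda'^\nu)$. It vanishes unless $y'$ lies within $O(\lambda')$ of $y-r\Sigma$. Such $z'$ are covered by $O((\lambda/\lambda')^{d-1})$ cubes of side $\lambda'$, so by (15) they contribute $O(\lambda^{d-1}u\lambda'^{1-\nu})$. The sum over $\lambda'\gtrsim G$ is again $O(\lambda^{d-1}G)$. Integrating in $z$ and summing in $\lambda$ proves (17).

By (16), (17), and Hölder's inequality,

$$\|H_u\|_q\lesssim u^{\frac1{d-1}+\frac12-\frac1q}\,W^{1/q}\qquad(u\ge2),$$

which is summable. For $u=1$, combine (17) with $\|H_1\|_1\lesssim W$. ■

The next two lemmas are the two directions of the reduction.

LEMMA 4. *Let $2\le p<\infty$. Then $\|\delta U\|_{(p)}<\infty$ in each of the following cases:*

*(a) $\kappa(p)<m$;*

*(b) $m\ge2$ and $p(d-1-m)=2d$.*

*Proof. Step 1: decomposition.* Choose $\chi_0\in C_c^\infty(\frac12,2)$ with $\sum_k\chi_0(2^kt)=1$ for $t>0$, and let $\chi_1(w)=\prod_{k=1}^n\chi_0(w_k)$. Almost everywhere,

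$$U(z)=\sum_RV_R(z/R),\qquad V_R(w)=\chi_1(w)\,g(P(R)P(w)),$$

where $R$ runs over the vectors with entries $\pm2^k$, $k\in\mathbb Z$, and $|P(R)|\lesssim1$. Apart from finitely many values of $P(R)$, the $V_R$ are uniformly bounded in $C^n$. For each exceptional value, $V_R$ differs from a $C^n$ function by a finite linear combination of terms

$$\chi_1(w)\,(P(w)/\tau-1)_+^l,\qquad\tau>0,\quad m\le l\le n .$$

Take a real $\phi\in C_c^\infty(-\frac14,\frac14)$ with integral one and vanishing moments of orders $1,\dots,4n$. Put $\psi=t_+^l*(\phi-\frac12\phi(\cdot/2))$. Then $\psi$ is as in Definition 3, and telescoping gives

$$t_+^l=(t_+^l*\phi)(t)+\sum_{\lambda=2,4,\dots}\lambda^{-l}\psi(\lambda t)\qquad(t\ne0). \tag{18}$$

The first term is smooth, and we add it to the $C^n$ part.

*Step 2: the $C^n$ part.* Let $V$ be bounded in $C^n$ and supported in $[\frac12,2]^n$. Then $|\delta[V(\cdot/R)]|\lesssim\prod_k\min(1,1/|R_k|)$. The support of this function has measure $O(|P(R)|)$, and it meets each translate of $\mathbb Z^n$ in $O(\prod_k\max(1,|R_k|))$ points. Interpolating between $p=1$ and $p=\infty$ gives

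$$\|\delta[V(\cdot/R)]\|_{(p)}\lesssim\prod_k\min(1,|R_k|)^{1/p}.$$

Since $|P(R)|\lesssim1$, only $O((1+N)^n)$ vectors $R$ have $\prod_k\min(1,|R_k|)=2^{-N}$. So these norms are summable.

*Step 3: the singular part.* Sort the remaining terms into finitely many groups according to $P(R)$, $\tau$, $l$, the signs of the $R_k$, and the position of the smallest $|R_k|$. Within a group, reflect and permute the coordinates and absorb $\tau$ into $R_n$. We may then assume that $R_1,\dots,R_d$ are powers of two, that $P(R)$ is a positive constant, and that $R_n\lesssim R_k$ for all $k$. In particular $R_n\lesssim1$.

Put $a=(R_1,\dots,R_d)/\lambda$ and write $z=(z',z_n)$. The term indexed by $(R,\lambda)$ is

$$\lambda^{-l}A_{\lambda,z_n/R_n}(z'/a),\qquad R_nP(a)\asymp\lambda^{-d},$$

for one fixed shell family $A$. Let $Y_a$ be the sum of the terms with a given $a$, and put

$$M=\max(1,a_1,\dots,a_d),\qquad\alpha=\min(1,a_1,\dots,a_d).$$

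Every $\lambda$ that occurs in $Y_a$ satisfies

$$\lambda^{-1}\lesssim M\alpha^{2/n}. \tag{19}$$

This is trivial if $\alpha=1$, and otherwise it follows from $1\asymp P(R)\lesssim\lambda^n\alpha^2M^{d-1}$. We will prove, for some $\gamma>0$, that

$$\|\delta Y_a\|_{(p)}\lesssim M^{-1/p}\min(1,M^d\alpha^{2/n})^\gamma. \tag{20}$$

This finishes the proof. Indeed, we may decrease $\gamma$ until $d\gamma<1/p$. The right side is then at most a positive power of $\alpha/M$, which is summable over all dyadic vectors $a$.

For a sequence $c$ on $\mathbb Z^d$ define

$$S_{\lambda,t}c(x)=\big(\delta[A_{\lambda,t}(\cdot/a)]\star c\big)(ax).$$

The function $Y_a$ is supported in $0<z_n\lesssim1$, and for each $z_n$ only $O(1)$ values of $\lambda$ contribute. The difference in $z_n$ costs a factor two. Changing variables, we get

$$\|\delta Y_a\|_{(p)}^p\lesssim\sup_{\|c\|_p=1}\sum_\lambda\lambda^{-mp-d}\int\|S_{\lambda,t}c\|_p^p\,dt, \tag{21}$$

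where from now on $\lambda$ is subject to (19).

To turn $S_{\lambda,t}$ into a convolution, let $\Phi(x)=2^{-d}e^{-|x_1|-\dots-|x_d|}$. Then $A_{\lambda,t}=\widetilde A_{\lambda,t}*\Phi$ with $\widetilde A_{\lambda,t}=\prod_k(1-\partial_k^2)A_{\lambda,t}$. This is a finite sum of shell families multiplied by nonpositive powers of $\lambda$. Thus

$$S_{\lambda,t}c=\widetilde A_{\lambda,t}*F,\qquad F(x)=\big(\delta[\Phi(\cdot/a)]\star c\big)(ax),\qquad\|F\|_q\lesssim M^{-1/q}\|c\|_q \tag{22}$$

for $1\le q\le\infty$. The last bound follows by interpolation from the bounded variation of $e^{-|x|}$. For $q=\infty$, the increments of this function along any lattice have bounded sum. For $q=1$, its difference of step $1/a_k$ has $L^1$ norm $O(\min(1,1/a_k))$.

In case (a), (13) and (22) bound the term $\lambda$ in (21) by a constant times $M^{-1}\lambda^{-p(m-\kappa(p)-\eta)}$. For small $\eta$ this is a convergent geometric series, and (19) gives (20).

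In case (b), we have $\lambda^{-mp-d}=\lambda^d\lambda^{(1-d)p}$. So the right side of (21) is the $p$th power of the norm of the map

$$c\mapsto\lambda^{1-d}S_{\lambda,t}c(x)$$

from $\ell^p$ to the $L^p$ space of the measure $\sum_\lambda\lambda^d\,dt\,dx$. Also $d\ge4$ and $p\ge2d/(d-3)$, so we can pick $q$ with $2(d-1)/(d-3)<q<p$. By Lemma 3 and (22), the norm of this map for the exponent $q$ is $O(M^{-1/q})$. By (22), its norm for the exponent $\infty$ is $O(1)$.

A second bound for the exponent $\infty$ comes from counting lattice points. The support of $A_{\lambda,t}$ lies in a cube of side $O(\lambda)$, and it meets each line parallel to an axis in a set of diameter $O(1)$. Count along a direction $k$ for which $a_k$ is largest. By (19), any translate of the lattice $\mathbb Z^d/a$ has

$$\lesssim(1+a_k)\prod_{k'\ne k}(1+\lambda a_{k'})\lesssim\lambda^{d-1}M^d\alpha^{2/n}$$

points in the support. So the norm for the exponent $\infty$ is $O(\min(1,M^d\alpha^{2/n}))$. Interpolation gives (20) with $\gamma=1-q/p$. ■

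LEMMA 5. *Let $2\le p<\infty$. If the networks do not diverge in $L^p$, then $\nu-d/p<m$ and $\kappa(p)\le m$.*

*Proof.* We may assume $m<\infty$. Let $g^{(m)}$ jump at $\tau\ne0$. Take $\theta\in C_c^\infty(\mathbb R^d_+)$ with $\theta(\mathbf e)=1$, and a compact interval $I$ around $1$. Choose $I$ and the support of $\theta$ so small that $\tau P(w/v)$ meets no other knot for $w\in\operatorname{supp}\theta$ and $v\in I$. For large $L$ and $v\in I$ put

$$B_{L,v}(x)=\theta(x/L)K_\varepsilon(x),\qquad\varepsilon=\tau(Lv)^{-d}.$$

We first show that $B_{L,v}$ is a wave propagator at time $Lv$. By (4), moving $\delta$ onto the smooth factors gives

$$\widehat B_{L,v}(\xi)=L^d\int g(\tau P(w/v))\,\theta_L(w,\xi)\,e^{-iLw\cdot\xi}\,dw,$$

where $\theta_L\to\theta(w)\prod_k2i\sin(\xi_k/2)$ in $C^\infty$ as $L\to\infty$. Write $w=u\omega$ with $P(\omega)=1$. For $\xi$ near $\mathbf e$, stationary phase in $\omega$ turns this into

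$$L^{d-\nu}\int g(\tau(u/v)^d)\,a_L(u,\xi)\,e^{-iLu\rho(\xi)}\,du.$$

The amplitudes $a_L$ are compactly supported in $u$, and they converge in $C^\infty$ to a function that is nonzero at $(1,\mathbf e)$. Repeated integration by parts gives an asymptotic series of boundary terms at $u=v$. The first nonzero one is a nonzero multiple of $(L\rho)^{-m-1}a_L(v,\xi)e^{-iLv\rho}$. Since $d-\nu-1=\nu$, after shrinking $I$ we obtain

$$\widehat B_{L,v}(\xi)=L^{\nu-m}e^{-iLv\rho(\xi)}\,b_{L,v}(\xi) \tag{23}$$

on a fixed ball $\mathcal O$ around $\mathbf e$, with $b_{L,v}$ and $1/b_{L,v}$ bounded in $C^\infty(\mathcal O)$.

By Plancherel's theorem, $\|K_\varepsilon\|_2\gtrsim|\varepsilon|^{-(\nu-m)/d}$ for small $\varepsilon$ of the same sign as $\tau$. So (5) forces

$$s_0:=m+d/p-\nu>0,$$

which is the first assertion.

Next apply (6) to data supported in the layer $j_n=0$. For $c$ on $\mathbb Z^d$ supported in a cube of side $L$, this gives

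$$\int\|K_\varepsilon\star c\|_p^p\,d\varepsilon\lesssim(\log L)^{2p}\|c\|_p^p.$$

The same bound holds for $\theta(\cdot/L)K_\varepsilon$, because Fourier inversion writes $\theta((y-j)/L)$ as an absolutely convergent superposition of products of a character in $y$ and a character in $j$. The truncated kernel is supported in a ball of radius $O(L)$, so the restriction on the support of $c$ can then be dropped.

Apply this to $c_j=F(j+y)$ and use Minkowski's inequality for the average over $y\in[0,1]^d$. Since $|d\varepsilon|\asymp L^{-d}dv$, we get

$$\int_I\|B_{L,v}*F\|_p^p\,dv\lesssim L^d(\log L)^{2p}\|F\|_p^p .$$

For $\varphi\in C_c^\infty(\mathcal O)$, the multipliers $\varphi/b_{L,v}$ are uniformly bounded on $L^p$. So (23) yields

$$\int_I\|e^{-iLv\rho(D)}\varphi(D)F\|_p^p\,dv\lesssim L^{ps_0}(\log L)^{2p}\|F\|_p^p .$$

Bounded times are trivial, and summing over a geometric sequence of $L$ proves (9) for these $\varphi$ and every $s>s_0$. Positive diagonal matrices act transitively on $\mathbb R_+^d$ and multiply $\rho$ by constants. A partition of unity therefore extends (9) to all $\varphi$. Hence $s(p)\le s_0$, that is, $\kappa(p)\le m$. ■

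Lemmas 1(a), 4(a), and 5 together prove the reduction.

THEOREM 1. *Let $n\ge3$ and $2\le p<\infty$. The networks converge in $L^p$ if $m>\kappa(p)$, and they diverge in $L^p$ if $m<\kappa(p)$.*

We can now state the main result.

THEOREM 2. *Let $n\ge3$ and $1\le p<\infty$, and put*

$$p^*=\frac{2(n-1)}{n-2-m}\quad\text{if }m<n-2,\qquad p^*=\infty\quad\text{otherwise}.$$

*(i) The networks diverge in $L^p$ for $p>p^*$.*

*(ii) If $m\ge1$ or $n=3$, they converge in $L^p$ for $p<p^*$.*

*(iii) At $p=p^*<\infty$ they converge if $m\ge2$, and they diverge if $m=0$.*

*(iv) If $m=0$, they converge for all $p<p^*$ if and only if the local smoothing conjecture for $\rho$ holds in dimension $d=n-1$.*

*Proof.* (i) By (10), $\kappa(p)\ge d-1-2d/p$, and this exceeds $m$ for $p>p^*$.

(ii) By Hölder's inequality it suffices to treat $p$ close to $p^*$. If $m\ge1$, then $p^*\ge2d/(d-2)>2(d+1)/(d-1)$, where $2d/(d-2)=\infty$ for $d=2$. So (11) gives $\kappa(p)=d-1-2d/p<m$. The case $n=3$, $m=0$ follows from (iv) and (11).

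(iii) For $m\ge2$ use Lemmas 4(b) and 1(a). For $m=0$ we have $\nu-d/p^*=0$, so the strict inequality in Lemma 5 fails.

(iv) Here $p^*=2d/(d-1)$. If $s(p^*)=0$, convexity gives $s(p)=0$ and $\kappa(p)<0$ for $2\le p<p^*$. Conversely, convergence for these $p$ gives $s(p)\le d/p-\nu$ by Lemma 5. Being finite and convex in $1/p$, the function $s$ is continuous at $p^*$. Hence $s(p^*)=0$. ■

The uniform norm can be treated directly.

THEOREM 3. *For $n\le2$ the networks converge uniformly. For $n\ge3$ they diverge in the uniform norm, unless $\sigma$ equals the unit step function almost everywhere.*

*Proof.* For $n=2$, the nonzero terms of $\sum_j|\delta U(y-j)|$ lie in at most two rows and two columns. Each row or column contributes at most twice the total variation of $g$. For $n=1$ there are at most two terms. In both cases Lemma 1(a) applies.

Let $n\ge3$ and suppose that the networks do not diverge. The uniform boundedness principle gives $\sum_{j\in\mathbb Z^n}|\delta U(y-j)|\le C$ for all $y$, and hence $\sum_{j\in\mathbb Z^d}|K_\varepsilon(j)|\le C$. For $\theta\in C_c^\infty(\mathbb R_+^d)$ and $\varepsilon=\pm L^{-d}$, summation by parts shows that

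$$\sum_j\theta(j/L)K_\varepsilon(j)\longrightarrow(-1)^d\int g(\pm P(w))\,\partial_1\cdots\partial_d\theta(w)\,dw\qquad(L\to\infty).$$

So $\partial_1\cdots\partial_d[g(\pm P)]$ is a finite measure on $\mathbb R^d_+$. It is invariant under $(w_1,w_2)\mapsto(2w_1,w_2/2)$. Every compact set has infinitely many disjoint images under the iterates of this map, so the measure is zero.

This means that $(t\,\partial_t)^dg=0$ on both half-lines, so on each of them $g$ is a polynomial in $\log|t|$. As $g$ vanishes for large $|t|$, it vanishes almost everywhere. ■

REMARKS. Two cases are not decided here, both for $n\ge4$. The first is the single exponent $p=p^*$ when $m=1$. The second is $m=0$ with $2+\frac4{3(n-2)}\le p<p^*$; below this range, convergence follows from Theorem 1 by interpolating (11) with $s(2)=0$.

A proof of the local smoothing conjecture for the phase $|\xi|$ in all dimensions has recently been announced (OpenAI, 2026; cf. Wang, 2026). For $d\ge3$ the graph of $\rho$ is not a quadratic cone, so that statement does not directly settle the second case. We have not used it.

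## 3. EXAMPLES

Lenze's sigmoid $\sigma^{(\beta)}$ is the integrated hat function with gain $\beta$. It satisfies (2) for $\beta\ge2^n$, and its second derivative jumps at $\pm1/\beta$. Thus $m=2$, and Theorems 2 and 3 give a complete answer. For every such finite gain and every finite $p\ge1$,

$$\Omega^{(h)}f\to f\ \text{ in }L^p\ \text{ for all continuous }f\quad\Longleftrightarrow\quad p(n-4)\le2(n-1).$$

Uniform convergence holds exactly for $n\le2$, which includes the setting of the XOR and discriminant examples in Lenze (1994). With five inputs, the networks converge in $L^8$ and in no higher $L^p$ norm.

More generally, a suitably scaled integral of the cardinal B-spline of degree $m-1$ has order $m$. Some values of $p^*$ are:

| Sigmoid | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ | $n=10$ |
|---|---|---|---|---|---|---|
| linear, $m=1$ | $\infty$ | 6 | 4 | 10/3 | 3 | 18/7 |
| quadratic, $m=2$ | $\infty$ | $\infty$ | 8 | 5 | 4 | 3 |
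| cubic, $m=3$ | $\infty$ | $\infty$ | $\infty$ | 10 | 6 | 18/5 |

Finally, consider perceptrons. If the step is at the origin, (3) shows that the network is nearest-neighbour interpolation almost everywhere, so it converges for every finite $p$. If the step is moved by an arbitrarily small threshold, (2) still holds and the training set is still reproduced. But now $m=0$, and with three inputs the networks converge in $L^p$ if and only if $p<4$.

## 4. CONCLUSIONS

Perfect performance on a regular training set always comes with mean square convergence for these networks, since $\kappa(2)=-1/2$. In higher $L^p$ norms the outcome depends on the number of inputs and on the smoothness of the sigmoid, but not on its gain. Convergence for all finite $p$ holds exactly when $m\ge n-2$, which tells a designer what spline degree to use.

The obstruction lies near the hyperplanes midway between grid points. At a distance of $\varepsilon$ mesh widths from such a hyperplane, the network propagates the data like a wave for a time of order $\varepsilon^{-1/(n-1)}$. The critical exponent measures how strongly such waves can focus.

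## REFERENCES

Anastassiou, G. A. (2011). Multivariate hyperbolic tangent neural network approximation. *Computers and Mathematics with Applications,* **61,** 809–821.

Beltran, D., Hickman, J., & Sogge, C. D. (2020). Variable coefficient Wolff-type inequalities and sharp local smoothing estimates for wave equations on manifolds. *Analysis & PDE,* **13,** 403–433.

Bourgain, J., & Demeter, C. (2015). The proof of the $l^2$ decoupling conjecture. *Annals of Mathematics,* **182,** 351–389.

Erdős, P., & Turán, P. (1937). On interpolation I. *Annals of Mathematics,* **38,** 142–155.

Gao, C., Liu, B., Miao, C., & Xi, Y. (2023). Square function estimates and local smoothing for Fourier integral operators. *Proceedings of the London Mathematical Society,* **126,** 1923–1960.

Guth, L., Wang, H., & Zhang, R. (2020). A sharp square function estimate for the cone in $\mathbb R^3$. *Annals of Mathematics,* **192,** 551–581.

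Heo, Y., Nazarov, F., & Seeger, A. (2011). Radial Fourier multipliers in high dimensions. *Acta Mathematica,* **206,** 55–92.

Höllig, K., Marsden, M., & Riemenschneider, S. (1989). Bivariate cardinal interpolation on the 3-direction mesh: $l^p$-data. *Rocky Mountain Journal of Mathematics,* **19**(1).

Hörmander, L. (1990). *The analysis of linear partial differential operators I* (2nd ed.). Berlin: Springer.

Lee, S., & Seeger, A. (2013). Lebesgue space estimates for a class of Fourier integral operators associated with wave propagation. *Mathematische Nachrichten,* **286,** 743–755.

Lenze, B. (1992). Constructive multivariate approximation with sigmoidal functions and applications to neural networks. In D. Braess & L. L. Schumaker (Eds.), *Numerical methods of approximation theory* (pp. 155–175). Basel: Birkhäuser.

Lenze, B. (1993). Quantitative approximation results for sigma-pi-type neural network operators. In K. Jetter & F. Utreras (Eds.), *Multivariate approximation: From CAGD to wavelets* (pp. 193–209). Singapore: World Scientific.

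Lenze, B. (1994). How to make sigma-pi neural networks perform perfectly on regular training sets. *Neural Networks,* **7,** 1285–1293.

Lenze, B. (1996). Hyperbolic sigma-pi neural network operators for compactly supported continuous functions. *Advances in Computational Mathematics,* **5,** 163–172.

OpenAI (2026). *Local smoothing for the Euclidean wave equation.* Manuscript.

Pinkus, A. (1996). TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks. *Journal of Approximation Theory,* **85,** 269–287.

Sogge, C. D. (1991). Propagation of singularities and maximal functions in the plane. *Inventiones Mathematicae,* **104,** 349–376.

Stein, E. M. (1961). On limits of sequences of operators. *Annals of Mathematics,* **74,** 140–170.

Wang, X. (2026). OpenAI's proof of the local smoothing conjecture: A harmonic analytic perspective. arXiv:2611.30274.
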